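\documentclass[a4paper,12pt,leqno]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym}

\newcommand{\Dl}{\Delta}
\newcommand{\dl}{\delta}
\newcommand{\ve}{\varepsilon}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{~$\diamondsuit$\medskip}
\DeclareMathOperator{\sign}{sign}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{The Best Rate of Convergence of Recursive Estimators in Non-Regular Location Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the best rate of convergence of location estimators that are updated by adding an arbitrary time-dependent function of the latest residual. Suppose that shifts of the density by small $u$ have bounded likelihood ratios, and that their Hellinger and $L^2$ distances are of order $|u|^H$ with $0<H<1$. Then such a recursion can achieve $t^\dl(\hat\theta_t-\theta)\to0$ almost surely for all $\theta$ if and only if $\dl\le1/(1+H)$. Unrestricted estimators achieve every $\dl<1/(2H)$. For a jump between two positive levels the exponents are $2/3$ and $1$. The threshold comes from an exact integral test.
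\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be independent observations with density $f(x-\theta)$, where $f$ is known and $\theta\in\R^m$ is to be estimated. Consider an estimator that keeps only its current value and corrects it when a new observation arrives. If the updating rule commutes with translations, it has the form
\begin{equation}\label{rec}
\hat\theta_t=\hat\theta_{t-1}+\psi_t(X_t-\hat\theta_{t-1}),\qquad t\ge1.
\end{equation}
We allow the $\psi_t$ to be arbitrary Borel functions. This covers every choice of non-random gains, estimating functions, bandwidths and clipping levels. One sequence $(\psi_t)$ has to serve for all sample sizes.

In smooth models, recursions built from the score do as well to first order as the maximum likelihood estimator (see Khas'minskii and Nevelson (1972), Fabian (1978) and Sharia (2008, 2010)). Sharia (2007) gives conditions for rates of convergence in a general statistical model. In the i.i.d.\ examples there, which include the Cauchy location family, they yield
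\begin{equation}\label{rate}
t^\dl(\hat\theta_t-\theta)\to0\quad\mbox{almost surely}
\end{equation}
for all $\dl<1/2$. These results suggest that the recursive form costs nothing in the rate.

When $f$ has a jump or a sharp cusp, faster estimation is possible. If the Hellinger distance between $f$ and its shift by $u$ is of order $|u|^H$, the optimal rate is $t^{-1/(2H)}$. See Chernoff and Rubin (1956), Prakasa Rao (1968) and Ibragimov and Has'minskii (1981), and, for the general theory, Le Cam (1973) and Birg\'e (1983). The classical estimators with this rate use the whole sample. We ask how close \eqref{rec} can come to them.

Suppose that nearby shifts of $f$ have bounded likelihood ratios, and that their Hellinger and $L^2$ distances are of order $|u|^H$, $0<H<1$. Let $\ve_t\downarrow0$, with $t^\beta\ve_t$ non-decreasing for some $\beta<1/(2H)$. We prove (Corollary \ref{cortest}) that some recursion \eqref{rec} satisfies $\hat\theta_t-\theta=O(\ve_t)$ almost surely for every $\theta$ if and only if
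\begin{equation}\label{test}
\sum_{t\ge2}\frac{\ve_t^{1+H}}{\log t}=\infty.
\end{equation}
In particular, \eqref{rate} can be achieved exactly when
$$
\dl\le\frac1{1+H}.
$$
The same critical exponent governs the root mean square error. So the recursive form costs a power of the sample size: a jump is located at the rate $t^{-2/3}$ instead of $t^{-1}$.

We also find where the loss begins. Let the two distances be of a general order $h(|u|)$, again with bounded likelihood ratios, and define the benchmark rate $d_t$ by $th^2(d_t)=1$. A strongly consistent recursion can have error $O_P(d_t)$ only if $\int_0dr/h(r)=\infty$. This Osgood condition is also sufficient when $h(r^2)=O(rh(r))$ (Corollary \ref{corosgood}).

The exponent has a simple heuristic explanation. If the adjustment has standard deviation $a_t$, an error $u$ changes its mean by at most about $a_t|u|^H$. Drift and noise then balance at $|u|^{1+H}\approx a_t$. On the other hand, the recursion must remain able to undo an early mistake, and this forces $\sum a_t=\infty$. For the lower bound we have to justify this reasoning for arbitrary $\psi_t$, which may be biased and may make rare large steps. For the upper bound we have to deal with the false roots that estimating functions with the largest possible drift can have.

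The same balance appears in Kersting's (1978) limit theorem for a Robbins--Monro procedure whose regression function is not differentiable at its root. That result concerns one given procedure. The closest lower bounds we know are those of Ge, Kakade, Kidambi and Netrapalli (2019) and Jain, Nagaraj and Netrapalli (2019). They show that the last iterate of stochastic gradient descent cannot be optimal at all times for any sequence of step sizes. There the update is prescribed apart from the step size, and the loss is not a power of $t$. Bounded likelihood ratios also play a part in testing with finite memory (Cover (1969), Hellman and Cover (1970)). Limits on the number of stored bits are a different constraint from ours; see Berg, Ordentlich and Shayevitz (2023) and Wu, Wang and Deng (2026).

Section 4 contains examples and marks the scope of the results. The condition on the likelihood ratios excludes zeros, poles and Gaussian tails, and it cannot simply be dropped. The loss in the exponent disappears if a second vector may be stored. The bound $1/(1+H)$ also holds, in mean square, for dependent observations without location structure, provided that the estimating functions are unbiased and suitably normalized and the gains are non-random.

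\section{Notation and preliminaries}

Write $X_t=\theta+Z_t$, where the $Z_t$ are independent with Lebesgue density $f$ on $\R^m$. Let $Z$ and $Z'$ be two further independent vectors with this density. The law of the observations is $P^\theta$, and $\cf_t=\sigma(X_1,\dots,X_t)$. We write $(u,v)$ and $|u|$ for the Euclidean scalar product and norm, and $\|\cdot\|$ for the norm in $L^2(dx)$. The density of $Z-u$ is $f_u(x)=f(x+u)$.

A {\it procedure} is a sequence of Borel maps $\psi_t:\R^m\to\R^m$, used in \eqref{rec} with a fixed $\hat\theta_0$. The error $\Dl_t=\hat\theta_t-\theta$ satisfies
$$
\Dl_t=\Dl_{t-1}+\psi_t(Z_t-\Dl_{t-1}).
$$
So a statement for every $\theta$ is also a statement for every starting point. The procedure is {\it strongly consistent} if $\Dl_t\to0$ $P^\theta$-a.s.\ for every $\theta$.

Let $h$ be a bounded, continuous, concave function on $[0,\infty)$, with $h(0)=0$ and $h(r)>0$ for $r>0$. Then $h$ is non-decreasing and $h(r)/r$ is non-increasing. We use the following conditions.
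\begin{description}
\item[(A1)] There is $L\ge1$ such that $f(x+u)\le Lf(x)$ for all $x$ and all $|u|\le1$.
\item[(A2)] $\|\sqrt{f_u}-\sqrt f\|\le h(|u|)$ for all $u$.
\item[(A3)] There is $c>0$ such that $\|f_u-f\|\ge c\,h(|u|)$ for all small $u$.
\item[(A4)] $\displaystyle\lim_{R\to\infty}\liminf_{r\to0}h(Rr)/h(r)=\infty$.
\end{description}
Under (A1), $f$ is bounded, and it is bounded away from zero on bounded sets. Hence $\|f_u-f\|\le C\|\sqrt{f_u}-\sqrt f\|$, and (A2), (A3) say that both distances are of order $h(|u|)$ near zero. We call $f$ {\it singular of order} $H\in(0,1)$ if (A1)--(A3) hold with $h(r)=C\min(r,1)^H$. In this case (A4) holds as well. The lower bounds need only (A1) and (A2).

For densities $p$ and $q$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\Big|\int g\,(p-q)\Big|\le\|\sqrt p-\sqrt q\|\,\big(\|g\sqrt p\|+\|g\sqrt q\|\big).
\end{equation}

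The lower bounds compare two independent runs of the same procedure. Let $\Dl'_t$ be an independent copy of the error process, driven by $(Z'_t)$, and put $D_t=\Dl_t-\Dl'_t$. Given bounded Borel functions $\bar\psi_t$, which will be truncations of $\psi_t$, define
$$
\xi_t=\bar\psi_t(Z_t-\Dl_{t-1})-\bar\psi_t(Z'_t-\Dl'_{t-1}),\qquad
\xi^0_t=\bar\psi_t(Z)-\bar\psi_t(Z'),\qquad s_t=E|\xi_t^0|.
$$
Let $E_{t-1}$ denote conditional expectation given both runs up to time $t-1$. Assume (A1) and (A2). On the event $\{|\Dl_{t-1}|\le1,\ |\Dl'_{t-1}|\le1\}$ we have, for locally bounded Borel $G$,
\begin{equation}\label{even}
L^{-2}EG(\xi_t^0)\le E_{t-1}G(\xi_t)\le L^2EG(\xi_t^0)\qquad\mbox{if }G\ge0,
\end{equation}
\begin{equation}\label{odd}
|E_{t-1}G(\xi_t)|\le2L\,h(|D_{t-1}|)\,\big(E|G(\xi_t^0)|^2\big)^{1/2}\qquad\mbox{if $G$ is odd}.
\end{equation}
The first statement is immediate from (A1). For the second, put $u=\Dl_{t-1}$, $u'=\Dl'_{t-1}$, $p=f_u\otimes f_{u'}$ and $q=f_{u'}\otimes f_u$. The function $g(x,x')=G(\bar\psi_t(x)-\bar\psi_t(x'))$ is antisymmetric, so $2\int gp=\int g(p-q)$. Now apply \eqref{cs}, \eqref{even} and the bound $\|\sqrt p-\sqrt q\|\le2h(|u-u'|)$.

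We also need the following consequence of (A1). If $\ve_t$ is non-increasing and $\ve_t\le1$ for large $t$, then
\begin{equation}\label{bc}
P^\theta(|\Dl_t|\le\ve_t\mbox{ for all large }t)>0
\quad\Longrightarrow\quad
\sum_tP(|\psi_t(Z)|>2\ve_{t-1})<\infty.
\end{equation}
Indeed, on the event on the left only finitely many adjustments exceed $2\ve_{t-1}$ in norm. By L\'evy's form of the Borel--Cantelli lemma, the conditional probabilities of such adjustments have a finite sum there. For large $t$ they are at least $L^{-1}$ times the terms on the right.

\medskip
{\bf Convention} {\it Probabilities are computed under $P^\theta$ for a fixed $\theta$ unless another value is shown. Rates and gains are non-random and positive. The letters $c$ and $C$ denote positive constants that do not depend on time and may change from line to line.}

\section{Main results}

We start by showing that the condition $\sum a_t=\infty$ of Robbins and Monro (1951) has an analogue that every strongly consistent procedure must satisfy.

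\begin{Lemma}\label{lemrm}
Suppose that (A1) holds and the procedure is strongly consistent. If the bounded functions $\bar\psi_t$ satisfy $\sum_tP(\bar\psi_t(Z)\ne\psi_t(Z))<\infty$, then $\sum_ts_t=\infty$.
\end{Lemma}

\pf Suppose that $\sum s_t<\infty$. Put $\mu_t=E\bar\psi_t(Z)$ and $\zeta_t=\Dl_t-\Dl_{t-1}-\mu_t$. By Jensen's inequality, $E|\bar\psi_t(Z)-\mu_t|\le s_t$. So on $\{|\Dl_{t-1}|\le1\}$,
$$
E\{\min(|\zeta_t|,1)\mid\cf_{t-1}\}\le\eta_t:=L\big(s_t+P(\bar\psi_t(Z)\ne\psi_t(Z))\big),
$$
and $\sum\eta_t<\infty$. Since $\Dl_t\to0$, it follows that $\sum|\zeta_t|<\infty$ a.s., and hence that the series $\sum\mu_t$ converges.

Take $\theta'$ with $|\theta'-\theta|=1/2$. Choose $T$ so large that
$$
\sup_n\Big|\sum_{T<t\le n}\mu_t\Big|<\frac1{16},\qquad
\sum_{t>T}\eta_t<\frac1{32},\qquad
P^{\theta'}\Big(|\hat\theta_T-\theta'|<\frac14\Big)>0.
$$
As $f>0$, the measures $P^\theta$ and $P^{\theta'}$ are equivalent on $\cf_T$. Hence $1/4<|\Dl_T|<3/4$ with positive $P^\theta$-probability. By Markov's inequality, the event
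$$
\sum_{t>T}\min(|\zeta_t|,1)\,1_{\{|\Dl_{t-1}|\le1\}}<\frac1{16}
$$
has conditional probability at least $1/2$ given $\cf_T$. When both events occur, induction gives $|\Dl_t-\Dl_T|<1/8$ for all $t\ge T$. This contradicts strong consistency.\epf

The next two theorems show that fast convergence would make $\sum s_t$ finite.

\begin{thm}\label{thmas}
Suppose that (A1) and (A2) hold with $h(r)\le Cr^H$, $0<H<1$. Let $\ve_t$ be non-increasing, with $\sum_{t\ge2}\ve_t^{1+H}/\log t<\infty$. Then, for every strongly consistent procedure and every $\theta$,
$$
\limsup_{t\to\infty}\frac{|\hat\theta_t-\theta|}{\ve_t}=\infty,\qquad P^\theta\mbox{-a.s.}
$$
\end{thm}

\pf Suppose that the upper limit is finite with positive probability. Fix $\beta$ with $1/(1+H)<\beta<1/(2H)$. Replace $\ve_t$ by $K\max(\ve_t,t^{-\beta})$, which keeps the series convergent. For suitable $K\ge1$ and $T$ we then have $\ve_T\le1$ and $p:=P(\tau=\infty)>0$, where
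$$
\tau=\inf\{t\ge T:\ \max(|\Dl_t|,|\Dl'_t|)>\ve_t\}.
$$
Put $\bar\psi_t=\psi_t1_{\{|\psi_t|\le2\ve_{t-1}\}}$. By \eqref{bc} and Lemma \ref{lemrm}, $\sum s_t=\infty$. For $t>T$, note that $D_t=D_{t-1}+\xi_t$ on $\{\tau>t\}$, and that $|D_{t-1}+\xi_t|\le6\ve_{t-1}$ on $\{\tau\ge t\}$.

Consider a block $N<t\le2N$, where $N=2^k$ is large, and put
$$
\eta=\ve_N^H,\qquad\ell=\frac{1-2H\beta}{6}\log N,\qquad\lambda=\frac{\ell}{\ve_N}.
$$
Then $e^{6\ell}\le N\eta^2$. By Cauchy's condensation test, the numbers $N\ve_N^{1+H}/\log N$ have a finite sum over $k$. In particular, $\eta\ell\to0$.

Fix a coordinate $j$. Let $\sigma_t^2=E(\xi_{t,j}^0)^2$ and $y_t=\lambda\sigma_t$, so that $y_t\le4\ell$. Apply \eqref{odd} to the linear part of the exponential function and \eqref{even} to the non-negative remainder. Since $\xi_t^0$ is symmetric, on $\{\tau\ge t\}$ we obtain
\begin{align*}
E_{t-1}\exp(\pm\lambda\xi_{t,j})
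&\ge1-C\eta y_t+L^{-2}\big(E\cosh(\lambda\xi^0_{t,j})-1\big)\\
&\ge1-C\eta y_t+\frac{y_t^2}{2L^2}\\
&\ge1+2\eta y_t-C_1\eta^2\ \ge\ \exp(\eta y_t-2C_1\eta^2).
\end{align*}
Here $C_1$ is a constant, and the last step uses the fact that $\eta y_t$ and $\eta$ are small.

Let $M_t=E\{\cosh(\lambda D_{t,j});\ \tau>t\}$. Then $p\le M_t\le e^{2\ell}$ for $N\le t\le2N$, and
\begin{align*}
\exp(\eta y_t-2C_1\eta^2)\,M_{t-1}
&\le E\{\cosh(\lambda(D_{t-1,j}+\xi_{t,j}));\ \tau\ge t\}\\
&\le M_t+e^{6\ell}P(\tau=t)\\
&\le M_t\exp\big(e^{6\ell}P(\tau=t)/p\big).
\end{align*}
Taking logarithms and summing over the block gives
$$
\eta\lambda\sum_{N<t\le2N}\sigma_t\le2C_1N\eta^2+2\ell+\log\frac1p+\frac{e^{6\ell}}p\le CN\eta^2.
$$
Adding over the $m$ coordinates, we get
$$
\sum_{N<t\le2N}s_t\le\frac{CN\eta}{\lambda}\le C\,\frac{N\ve_N^{1+H}}{\log N}.
$$
Thus $\sum s_t<\infty$, a contradiction.\epf

For rates in probability, no assumption on the form of $h$ is needed.

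\begin{thm}\label{thmprob}
Suppose that (A1) and (A2) hold, and let $\ve_t$ be non-increasing. If a strongly consistent procedure satisfies $\hat\theta_t-\theta=O_P(\ve_t)$ under every $P^\theta$, then
$$
\sum_t\ve_t\,h(\ve_t)=\infty.
$$
\end{thm}

\pf Suppose that the series converges, so that $\ve_t\to0$.

{\it Step 1. The information bound.} The usual two-point argument gives
\begin{equation}\label{info}
\liminf_{t\to\infty}\,t\,h^2(\ve_t)>0.
\end{equation}
To see this, fix a unit vector $v$. By dominated convergence there is $K_0\ge1$ such that $\int_0^2P^{sv}(|\Dl_t|>K_0\ve_t)\,ds\le1/4$ for all $t$. Once $3K_0\ve_t\le1$, there is $s\in[0,1]$ for which the integrands at $s$ and $s+3K_0\ve_t$ have sum at most $1/2$. The two corresponding laws of $(X_1,\dots,X_t)$ are then at total variation distance at least $1/2$. By (A2), this distance is at most $\sqrt t\,h(3K_0\ve_t)\le3K_0\sqrt t\,h(\ve_t)$. This proves \eqref{info}.

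Now fix $\theta$ and put $\bar\psi_t=\psi_t1_{\{|\psi_t|\le2\}}$. By \eqref{bc}, applied to the constant sequence $1$, and Lemma \ref{lemrm}, we have $\sum s_t=\infty$. Let $\kappa\in(0,1/(4L^4)]$ be a small constant, to be chosen depending only on $L$ and $m$. Define
$$
\tau=\inf\{t\ge T:\ \max(|\Dl_t|,|\Dl'_t|)>1\},\qquad r_t=K\ve_t.
$$
Choose $T$ and $K\ge1$ so that $P(\tau<\infty)\le\kappa$ and $P(|D_t|>\kappa r_t)\le\kappa$ for all $t$. The events $B_t=\{\tau>t,\ |D_t|\le\kappa r_t\}$ then satisfy
\begin{equation}\label{core}
P(B_t)\ge1/2,\qquad P(\{\tau>t\}\setminus B_t)\le\kappa.
\end{equation}
For $t>T$ we have $D_t=D_{t-1}+\xi_t$ on $\{\tau>t\}$, and $|D_{t-1}+\xi_t|\le6$ on $\{\tau\ge t\}$.

{\it Step 2. Small adjustments.} Let $V(x)=1-\exp(-|x|^2)$, $\chi(z)=z1_{\{|z|\le1\}}$ and
$$
Q(x,z)=V(x+z)-V(x)-(\nabla V(x),\chi(z)).
$$
There are positive constants $c_2$, $C_2$, $\kappa_0$, depending only on $m$, such that
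\begin{align*}
|Q(x,z)|&\le C_2\min(|z|^2,1)\quad\mbox{for all }x,z,\\
Q(x,z)&\ge c_2\min(|z|^2,1)\quad\mbox{if }|x|\le\kappa_0.
\end{align*}
For small $z$, the second inequality holds because the Hessian of $V$ is positive definite near zero. For the other $z$, it follows from $Q(0,z)=V(z)$ and $|Q(x,z)-Q(0,z)|\le C|x|$. We require $\kappa\le\min\{\kappa_0,\,c_2/(4C_2L^4)\}$.

Consider a block $N<t\le2N$, where $N=2^k$ is large. Put $r=r_N$ and $v_t=E\min(|\xi^0_t|^2/r^2,1)$. On $\{\tau\ge t\}$, with $x=D_{t-1}/r$, inequality \eqref{odd} gives
$$
\big|(\nabla V(x),E_{t-1}\chi(\xi_t/r))\big|\le2L|\nabla V(x)|(1+|x|)\,h(r)\sqrt{v_t}\le Ch(r)\sqrt{v_t}.
$$
Let $M_t=E\{V(D_t/r);\ \tau>t\}$, which lies in $[0,1]$. On $B_{t-1}$ we have $|x|\le\kappa$. So \eqref{even} and \eqref{core} yield
\begin{align*}
M_t-M_{t-1}+P(\tau=t)
&\ge\Big(\frac{c_2}{2L^2}-\kappa C_2L^2\Big)v_t-Ch(r)\sqrt{v_t}\\
&\ge cv_t-Ch^2(r).
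\end{align*}
Summing over the block and using \eqref{info}, we get $\sum v_t\le CNh^2(r)$. Therefore
$$
\sum_{N<t\le2N}E\min(|\xi_t^0|,r_N)\le r_N\sum_{N<t\le2N}\sqrt{v_t}\le CNr_Nh(r_N).
$$
Since $r_th(r_t)\le K^2\ve_th(\ve_t)$, the condensation test gives
\begin{equation}\label{small}
\sum_tE\min(|\xi^0_t|,2r_{t-1})<\infty.
\end{equation}

{\it Step 3. Large adjustments.} Let $W_t=E\{(|D_t|-r_t)^+;\ \tau>t\}$, which lies in $[0,2]$. As $r_t\le r_{t-1}$,
$$
W_t+6P(\tau=t)\ge E\{(|D_{t-1}+\xi_t|-r_{t-1})^+;\ \tau\ge t\}.
$$
On $B_{t-1}$ the integrand is at least $(|\xi_t|-2r_{t-1})^+$, while $(|D_{t-1}|-r_{t-1})^+=0$. Elsewhere it is at least $(|D_{t-1}|-r_{t-1})^+-|\xi_t|$. By \eqref{even} and \eqref{core},
\begin{align*}
W_t-W_{t-1}+6P(\tau=t)
&\ge\frac1{2L^2}E(|\xi^0_t|-2r_{t-1})^+-\kappa L^2s_t\\
&\ge\frac{s_t}{4L^2}-\frac1{2L^2}E\min(|\xi^0_t|,2r_{t-1}).
\end{align*}
The left-hand side has bounded partial sums. Hence \eqref{small} gives $\sum s_t<\infty$, a contradiction.\epf

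We turn to the construction of procedures. The first ingredient is an estimating function for each scale $\rho$, whose drift at that scale has the largest order permitted by \eqref{cs}.

\begin{Lemma}\label{lemphi}
Suppose that (A1)--(A4) hold. There are $c_0>0$ and Borel functions $\varphi_\rho:\R^m\to\R^m$, $\rho>0$, such that
\begin{description}
\item[(a)] $|\varphi_\rho|\le1/h(\rho)$, and $E|\varphi_\rho(Z-u)|^2\le1$ for all $u$;
\item[(b)] $|E\varphi_\rho(Z-u)|\le2h(|u|)$ for all $u$;
\item[(c)] $(u,E\varphi_\rho(Z-u))\le-c_0|u|^2h(\rho)/\rho$ for $|u|\le\rho$.
\end{description}
\end{Lemma}

\pf See Appendix B.

\medskip
For small $\rho$, the function $\varphi_\rho$ is a multiple of the gradient of a smoothed version of $f$. Its drift may point the wrong way when $|u|>\rho$, so we use two scales at once. The first holds the error inside the target radius $r_t$. The second sweeps repeatedly from a large radius down to $r_t$ and brings back any trajectory that has escaped. During a sweep, the second function adds only a comparable amount of noise inside the target, and its drift there has the right sign.

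\begin{thm}\label{thmcon}
Suppose that (A1)--(A4) hold. There is $c_*>0$, depending only on $f$ and $h$, with the following property. Let $r_t\downarrow0$, let $\Lambda_t$ be non-decreasing, and suppose that the gains $a_t$ satisfy
\begin{description}
\item[(C1)] $\sum_ta_t=\infty$ and $\sum_t\exp(-\Lambda_t/16)<\infty$;
\item[(C2)] $a_t\Lambda_t\le c_*r_{t-1}h(r_{t-1})$ for large $t$;
\item[(C3)] $r_{t-1}-r_t\le c_*a_th(r_{t-1})$ for large $t$.
\end{description}
Then there is a procedure such that, for every $\theta$, $P^\theta$-a.s., $|\hat\theta_t-\theta|\le r_t$ for all large $t$.
\end{thm}

\pf Put $A=1+4/c_0$ and
$$
c_*=\min\Big\{\frac{c_0}{32},\ \frac1{1+A},\ \frac{c_0}{2(1+A)^2},\ \frac{2}{c_0(\sup h)^2}\Big\}.
$$
Choose $T_1\ge1$ so that (C2), (C3) and $\Lambda_t\ge8$ hold for $t>T_1$. Put $\psi_t=0$ for $t\le T_1$. Suppose that the procedure has been defined up to a time $T_k$. The radii of the $k$th sweep are
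$$
\rho^k_{T_k}=2\Big(k+r_{T_k}+\sum_{s\le T_k}\sup|\psi_s|\Big),\qquad
\rho^k_t=\max\Big\{\rho^k_{t-1}-\frac{c_0}8a_th(\rho^k_{t-1}),\ r_t\Big\}.
$$
The sweep ends at the first time $T_{k+1}>T_k$ at which $\rho^k_t=r_t$. After that time we put $\rho_t^k=r_t$. Define
\begin{equation}\label{proc}
\psi_t=a_t\big(\varphi_{r_{t-1}}+A\varphi_{\rho^k_{t-1}}\big),\qquad T_k<t\le T_{k+1}.
\end{equation}
All these times and radii are non-random.

We first check that each sweep ends. Let $\Phi(x)=\int_x^1dr/h(r)$ for $x>0$. For $T_k<t<T_{k+1}$,
\begin{equation}\label{speed}
\Phi(\rho^k_t)-\Phi(\rho^k_{t-1})\ge c_0a_t/8.
\end{equation}
By (C2) and (C3), $r_t\ge r_{t-1}/2$, and so $h(r_t)\ge h(r_{t-1})/2$. Hence
$$
\Phi(r_t)-\Phi(r_{t-1})\le2c_*a_t\le c_0a_t/16.
$$
During the sweep $\Phi(\rho^k_t)<\Phi(r_t)$. Since $\sum a_t=\infty$, it follows that $T_{k+1}<\infty$.

Now fix $k\ge|\Dl_0|$, so that $|\Dl_{T_k}|\le\rho^k_{T_k}/2$. We apply Lemma A1 in Appendix A for all $t>T_k$, with the radii $\rho^k_t$. Write $\rho=\rho^k_{t-1}$ and put $\gamma_t=c_0a_th(\rho)/2$. The construction and (C3) give $\rho^k_{t-1}-\rho^k_t\le\gamma_t/4$. Since $\rho\ge r_{t-1}$, Lemma \ref{lemphi}(a), (C2) and the choice of $c_*$ give
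$$
\gamma_t\le\frac\rho{\Lambda_t},\qquad
|\psi_t|\le\frac{(1+A)a_t}{h(r_{t-1})}\le\frac{r_{t-1}}{\Lambda_t},\qquad
E|\psi_t(Z-u)|^2\le(1+A)^2a_t^2\le\frac{\gamma_t\rho}{\Lambda_t}.
$$
It remains to check the drift for $\rho/2\le|u|\le\rho$. If $t\le T_{k+1}$, parts (b) and (c) of Lemma \ref{lemphi} give
$$
(u,E\psi_t(Z-u))\le a_t|u|h(\rho)\Big(2-\frac{Ac_0}2\Big)=-\gamma_t|u|.
$$
If $t>T_{k+1}$, then $\rho=r_{t-1}$. By (c), the first term of \eqref{proc} contributes at most $-\gamma_t|u|$. The second term has a scale of at least $r_{t-1}$, so its contribution is non-positive. Lemma A1 therefore yields
\begin{equation}\label{fail}
P^\theta\big(|\Dl_t|>r_t\mbox{ for some }t\ge T_{k+1}\big)\le\sum_{s>T_k}\exp(-\Lambda_s/16).
\end{equation}
Letting $k\to\infty$ completes the proof.\epf

\begin{cor}\label{cortest}
Let $f$ be singular of order $H\in(0,1)$.
\begin{description}
\item[(1)] Let $\ve_t\downarrow0$, and suppose that for some $\beta<1/(2H)$ the sequence $t^\beta\ve_t$ is non-decreasing for large $t$. There is a procedure with $\hat\theta_t-\theta=O(\ve_t)$ $P^\theta$-a.s.\ for every $\theta$ if and only if \eqref{test} holds.
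\item[(2)] There is a procedure with $t^\dl(\hat\theta_t-\theta)\to0$ $P^\theta$-a.s.\ for every $\theta$ if and only if $\dl\le1/(1+H)$.
\item[(3)] A procedure with $E_\theta|\hat\theta_t-\theta|^2=O(t^{-2\dl})$ for every $\theta$ exists if $\dl<1/(1+H)$, and does not exist if $\dl>1/(1+H)$.
\end{description}
\end{cor}

\pf (1) Necessity follows from Theorem \ref{thmas}. For sufficiency, take $r_t=\ve_t$ and $\Lambda_t=32\log t$, and define $a_t$ by equality in (C2). Then (C1) follows from \eqref{test}. For large $t$,
$$
r_{t-1}-r_t\le\frac{Cr_{t-1}}t,\qquad
a_th(r_{t-1})\ge\frac{c\,r_{t-1}}{t^{2H\beta}\log t}.
$$
Since $2H\beta<1$, (C3) holds too.

(2) For sufficiency, apply (1) with $\ve_t=(t\log\log t)^{-1/(1+H)}$. For necessity, apply Theorem \ref{thmas} with $\ve_t=t^{-\dl}$.

(3) If $\dl>1/(1+H)$, then $2\dl>1$. The stated bound would give $\sum|\Dl_t|^2<\infty$ a.s., so the procedure would be strongly consistent. This contradicts Theorem \ref{thmprob}.

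Now let $0<\dl<1/(1+H)$ and $q=(1-\dl(1+H))/2$. Take $r_t=t^{-\dl}$ and $\Lambda_t=t^q$, with equality in (C2). Then $a_t\asymp t^{q-1}$, and (C1) and (C3) hold. In the construction above, $|\psi_t|\le1$ and $\rho^k_{T_k}\le6T_k$. Since $\int_0^{6T_k}dr/h(r)\le CT_k$, inequality \eqref{speed} gives $T_{k+1}^q\le CT_k$. Thus $T_k\ge ct^{q^2}$ whenever $T_{k+1}\le t<T_{k+2}$. By \eqref{fail}, $P^\theta(|\Dl_t|>t^{-\dl})$ tends to zero faster than any power of $t$. As $|\Dl_t|\le|\Dl_0|+t$, the claim follows.\epf

For large $t$, let $d_t$ be the solution of $h(d_t)=t^{-1/2}$. Under (A1)--(A4) the model locally has finite metric dimension in the Hellinger distance, so $d_t$ is the optimal rate in probability for unrestricted estimators (Le Cam (1973), Birg\'e (1983)). We use this fact only to interpret the next result.

\begin{cor}\label{corosgood}
Suppose that (A1)--(A3) hold. If a strongly consistent procedure satisfies $\hat\theta_t-\theta=O_P(d_t)$ under every $P^\theta$, then
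\begin{equation}\label{osgood}
\int_0^1\frac{dr}{h(r)}=\infty.
\end{equation}
Conversely, if \eqref{osgood} holds and $h(r^2)\le C_0\,rh(r)$ for some $C_0$ and all small $r$, then such a procedure exists.
\end{cor}

\pf For large $t$, the set $\{r:1/h(r)>\sqrt t\}$ has length $d_t$. Integrating over the level, we see that \eqref{osgood} is equivalent to $\sum d_t/\sqrt t=\infty$. This series is $\sum d_th(d_t)$, so necessity follows from Theorem \ref{thmprob}.

For the converse, fix $R\ge1$. For small $r$,
$$
\frac{h(Rr)}{Rr}\ge\frac{h(\sqrt r)}{\sqrt r}\ge\frac{h(r)}{C_0r}.
$$
This proves (A4). Taking $R=2\max(C_0,1)$, we get $h(Rr)\ge2h(r)$ for small $r$. By concavity, the right derivative of $h$ is then at least $h(r)/(Rr)$. Consequently, for large $t$,
\begin{equation}\label{dt}
\log\frac{d_{t-1}}{d_t}\le R\log\frac{h(d_{t-1})}{h(d_t)}\le\frac Rt.
\end{equation}
Put
$$
r_t=\sqrt{d_t},\qquad a_t=\frac{Kr_{t-1}}{t\,h(r_{t-1})},\qquad\Lambda_t=32\log t,
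$$
where $K\ge R/c_*$ and $2c_0K\ge2R+1$. Since $h(r_t)/r_t\asymp h(d_t)/d_t$, we have $a_t\asymp d_t/\sqrt t$, and (C1) holds. Next, $d_t\le h(d_t)/h(1)$, so
$$
\frac{r_{t-1}h(r_{t-1})}{a_t}=\frac{t\,h^2(r_{t-1})}K\ge\frac c{d_t}\ge c\sqrt t,
$$
which gives (C2). Condition (C3) follows from \eqref{dt}.

For the procedure \eqref{proc} and a large $T$, let
$$
m_t=E\{|\Dl_t|^2;\ |\Dl_s|\le r_s\mbox{ for }T\le s\le t\}.
$$
By Lemma \ref{lemphi}(a) and (c),
$$
m_t\le\Big(1-\frac{2c_0K}t\Big)m_{t-1}+\frac{Cd_t^2}t.
$$
By \eqref{dt}, $d_t^2\ge(1-2R/t)d_{t-1}^2$. Induction now gives $m_t=O(d_t^2)$. By Theorem \ref{thmcon}, the probability that $|\Dl_s|\le r_s$ for all $s\ge T$ tends to one as $T\to\infty$. Hence $\Dl_t=O_P(d_t)$.\epf

\begin{rem}{\rm
The lower bounds remain true if $\psi_t$ also depends on an independent random variable drawn afresh at step $t$, since \eqref{even}--\eqref{bc} and Lemma \ref{lemrm} are unchanged. Some restriction on the dependence on $\hat\theta_{t-1}$ is needed, because an arbitrary Borel updating rule can hide other data in the remote digits of the estimate. Translation equivariance is the only such restriction used above.
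}\end{rem}

\begin{rem}{\rm
The integral test \eqref{test} is exact for almost sure rates. For rates in probability or in mean square with $H<1$, we determine the critical exponent, but not the exact logarithmic factors.
}\end{rem}

\section{SPECIAL MODELS AND EXAMPLES}

\noindent{\large\bf 1.} {\bf Densities with a jump.} Consider the two-piece Cauchy density
$$
f(x)=\frac{1+\alpha\sign x}{\pi(1+x^2)},\qquad0<\alpha<1.
$$
Condition (A1) holds. For small $u$, the difference $|f_u-f|$ lies between two positive constants on the interval between $0$ and $-u$. Elsewhere it is at most $C|u|f$. So both squared distances are of order $|u|$, and $f$ is singular of order $H=1/2$. By Corollary \ref{cortest}, \eqref{rate} can be achieved exactly when $\dl\le2/3$. The critical order of the mean square error is $t^{-4/3}$, compared with $t^{-2}$ for unrestricted estimators. The same calculation applies in $\R^m$ to a jump across a sphere, for example to $f(x)=c(1+1_{\{|x|\le1\}})e^{-|x|}$.

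It matters that both levels of the jump are positive. The exponential density $e^{-x}1_{\{x>0\}}$ satisfies (A2) and (A3) with $H=1/2$, but not (A1). The choice $\psi_1(x)=x$ and $\psi_t(x)=\min(x,0)$ for $t\ge2$ gives $\hat\theta_t=\min_{s\le t}X_s$, which satisfies \eqref{rate} for every $\dl<1$.

\bigskip
\noindent{\large\bf 2.} {\bf Densities with a cusp.} Let $f(x)=c\exp(-|x|^\lambda)$ with $0<\lambda<1/2$. Since $\log f$ is uniformly continuous, (A1) holds. For small $u$ we have $|f_u-f|\le C|u|^\lambda$ on $\{|x|\le2|u|\}$, and $|f_u-f|\asymp|u||x|^{\lambda-1}f$ elsewhere. Hence $f$ is singular of order $H=\lambda+1/2$. The critical exponents are
$$
\frac2{3+2\lambda}\ \mbox{ for \eqref{rec}},\qquad\frac1{1+2\lambda}\ \mbox{ for unrestricted estimators}.
$$

To see the boundary between the two kinds of behaviour, take
$$
f(x)=c\exp\big\{-|x|^{1/2}\log^b(2+1/|x|)\big\},\qquad b\ge0.
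$$
Near zero, $|f'(x)|\asymp|x|^{-1/2}\log^b(1/|x|)$. The same splitting shows that (A1)--(A3) hold with $h(r)\asymp r\log^{b+1/2}(1/r)$ for small $r$. Thus $d_t\asymp t^{-1/2}(\log t)^{-b-1/2}$. By Corollary \ref{corosgood}, a strongly consistent procedure can attain this rate in probability if and only if $b\le1/2$. The Fisher information is infinite for every $b$, so its finiteness is not the dividing line.

\bigskip
\noindent{\large\bf 3.} {\bf Two stored vectors.} In \eqref{rec}, one vector must both report the estimate and carry out the search that corrects old mistakes. The loss in the exponent disappears when these tasks are separated. The device is the familiar one of shrinking radii and restarts (see, e.g., Juditsky and Nesterov (2014)).

\begin{prop}
Let $f$ be singular of order $H$, and let $0<\dl<1/(2H)$. There is a one-pass estimator $\tilde\theta_t$, storing two vectors of $\R^m$, such that for every $\theta$ we have $\tilde\theta_t-\theta=O(t^{-\dl})$ $P^\theta$-a.s.\ and $E_\theta|\tilde\theta_t-\theta|^2=O(t^{-2\dl})$.
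\end{prop}

\pf For each large $N=2^k$, run \eqref{rec} on $X_{N+1},\dots,X_{2N}$, starting from zero. Put $\Lambda=\log^2N$ and $\rho_N=2N$, and use $\psi_t=a_t\varphi_{\rho_{t-1}}$, where
$$
a_t=\frac{c_*\rho_{t-1}h(\rho_{t-1})}\Lambda,\qquad
\gamma_t=\frac{c_0}2a_th(\rho_{t-1}),\qquad
\rho_t=\max\Big\{\rho_{t-1}-\frac{\gamma_t}4,\ N^{-\dl}\Big\}.
$$
Until it reaches $N^{-\dl}$, the radius is multiplied at each step by a factor of at most $1-cN^{-2H\dl}/\Lambda$. Since $2H\dl<1$, we have $\rho_{2N}=N^{-\dl}$ for large $N$.

By Lemma \ref{lemphi}, the conditions of Lemma A1 hold once $N\ge|\theta|$. So the final error exceeds $N^{-\dl}$ with probability at most $N\exp(-\Lambda/16)$, and it never exceeds $|\theta|+2N^2$. Let the second stored vector $\t\tilde\theta_t$ be the result of the last completed run. The mean square bound follows directly, and the almost sure bound follows from the Borel--Cantelli lemma.\epf

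\noindent{\large\bf 4.} {\bf The general statistical model.} Let the observations now have positive conditional densities $f_t(\theta,x\mid X_1,\dots,X_{t-1})$, $\theta\in\R^m$, with respect to a measure $\mu$. As in Sharia (2007), conditional expectations are computed by integrating against these densities. Consider
$$
\hat\theta_t=\hat\theta_{t-1}+a_t\psi_t(\hat\theta_{t-1}),
$$
where the gains $a_t$ are non-random and $\psi_t(v)$ may depend on all of $X_1,\dots,X_t$.

\begin{prop}
Let $0<H<1$. Suppose that, for all $\theta$, $v$, $t$ and all values of the past observations,
\begin{description}
\item[(G1)] $\int\big(\sqrt{f_t(\theta,\cdot)}-\sqrt{f_t(v,\cdot)}\big)^2d\mu\le C|\theta-v|^{2H}$;
\item[(G2)] $E_v\{\psi_t(v)\mid\cf_{t-1}\}=0$;
\item[(G3)] $c\,1_{\{|\theta-v|\le1\}}\le E_\theta\{|\psi_t(v)|^2\mid\cf_{t-1}\}\le C$.
\end{description}
If $E_\theta|\hat\theta_t-\theta|^2=O(t^{-2\dl})$ for every $\theta$, then $\dl\le1/(1+H)$.
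\end{prop}

\pf Suppose that $\dl>1/(1+H)$, and put $m_t=E_\theta|\Dl_t|^2$. By \eqref{cs}, $|E_\theta\{\psi_t(v)\mid\cf_{t-1}\}|\le C|\theta-v|^H$. For large $t$ we have $P^\theta(|\Dl_{t-1}|\le1)\ge1/2$. Hence, by Jensen's inequality,
$$
m_t-m_{t-1}\ge ca_t^2-Ca_tm_{t-1}^{(1+H)/2}\ge\frac c2a_t^2-Cm_{t-1}^{1+H}.
$$
Summing over $N<t\le2N$ and using the Cauchy--Schwarz inequality, we get
$$
\sum_{N<t\le2N}a_t\le C\big(N^{1/2-\dl}+N^{1-\dl(1+H)}\big).
$$
Both exponents are negative, so $\sum a_t<\infty$. By (G3) and Markov's inequality, for large $T$ the total movement after time $T$ is at most $1/4$ with conditional probability at least $1/2$ given $\cf_T$.

Take $\theta'$ with $|\theta'-\theta|=1$. For large $T$, the event $\{|\hat\theta_T-\theta'|<1/4\}$ has positive probability under $P^{\theta'}$, and hence under $P^\theta$. So with positive $P^\theta$-probability $|\Dl_t|\ge1/2$ for all $t\ge T$. This contradicts $m_t\to0$.\epf

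\bigskip
\begin{center}{\large\bf APPENDIX A}\end{center}

The following exponential drift bound is of the type studied by Hajek (1982). We need a version with a moving boundary.

\medskip
\noindent{\bf Lemma A1} {\it Let $\Dl_t$ be an adapted process in $\R^m$, with increments $w_t=\Dl_t-\Dl_{t-1}$, on a finite or infinite range of times $t\ge T$. Let $\rho_t>0$ be non-increasing, $\Lambda_t\ge8$ non-decreasing and $\gamma_t>0$, all non-random. Suppose that $|\Dl_T|\le\rho_T/2$ and that, for $t>T$,
$$
4(\rho_{t-1}-\rho_t)\le\gamma_t\le\frac{\rho_{t-1}}{\Lambda_t},\qquad
|w_t|\le\frac{\rho_{t-1}}{\Lambda_t},\qquad
E\{|w_t|^2\mid\cf_{t-1}\}\le\frac{\gamma_t\rho_{t-1}}{\Lambda_t},
$$
$$
E\{(\Dl_{t-1},w_t)\mid\cf_{t-1}\}\le-\gamma_t|\Dl_{t-1}|
\quad\mbox{on }\{\rho_{t-1}/2\le|\Dl_{t-1}|\le\rho_{t-1}\}.
$$
Then}
$$
P(|\Dl_t|>\rho_t\mbox{ for some }t)\le\sum_{s>T}\exp(-\Lambda_s/16).
$$

\pf Put $g_t=|\Dl_t|-|\Dl_{t-1}|$ and $Y_t=|\Dl_t|-\rho_t$. Suppose that $\Dl_{t-1}$ lies in the annulus $\rho_{t-1}/2\le|u|\le\rho_{t-1}$. Then $|g_t|\le|w_t|$ and
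$$
g_t\le\frac{(\Dl_{t-1},w_t)}{|\Dl_{t-1}|}+\frac{|w_t|^2}{2|\Dl_{t-1}|},
$$
so $E\{g_t\mid\cf_{t-1}\}\le-\gamma_t/2$. Let $0<\lambda\le\Lambda_t/(4\rho_{t-1})$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$
E\{e^{\lambda(Y_t-Y_{t-1})}\mid\cf_{t-1}\}
\le e^{\lambda\gamma_t/4}\Big(1-\frac{\lambda\gamma_t}2+\frac{\lambda\gamma_t}4\Big)\le1.
$$
The value $\lambda_s=\Lambda_s/(4\rho_s)$ is admissible for every $t>s$. Hence $\exp(\lambda_sY_t)$, $t\ge s$, stopped when $\Dl_t$ leaves the annulus, is a supermartingale.

Suppose that $|\Dl_n|>\rho_n$ for a first time $n$. Let $s-1$ be the last earlier time at which $|\Dl_{s-1}|\le\rho_{s-1}/2$. Then $|\Dl_s|\le5\rho_{s-1}/8$ and $\rho_s\ge31\rho_{s-1}/32$, so $Y_s\le-\rho_s/4$. From time $s$ the process stays in the annulus until $Y_t>0$. For each fixed $s$, the maximal inequality bounds the probability of such a passage by $\exp(-\lambda_s\rho_s/4)=\exp(-\Lambda_s/16)$. Summing over $s$ gives the result.\epf

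\begin{center}{\large\bf APPENDIX B}\end{center}

\noindent{\bf Proof of Lemma \ref{lemphi}.} It suffices to construct functions that satisfy (a), (c) and $E\varphi_\rho(Z)=0$, since (b) then follows from \eqref{cs} and (A2). We differentiate $f$ after Gaussian smoothing, a device also used by Stone (1975).

Let $\nu(d\omega)=(2\pi)^{-m}|\hat f(\omega)|^2d\omega$, where $\hat f$ is the Fourier transform of $f$. By Plancherel's theorem, (A1) and (A2),
$$
\|f_u-f\|^2=2\int\big(1-\cos(\omega,u)\big)\,\nu(d\omega)\le Ch^2(|u|).
$$
Let $k_s$ be the $N(0,s^2I)$ density. Averaging over $u$ with this density, and using $h(|u|)\le(1+|u|/s)h(s)$, we obtain
\begin{equation}\tag{B.1}\label{spec}
\int\min(s^2|\omega|^2,1)\,\nu(d\omega)\le Ch^2(s).
\end{equation}
For a unit vector $v$, a fixed $R$ and small $s$, (A3) and \eqref{spec} give
$$
c\,h^2(Rs)\le\|f_{Rsv}-f\|^2\le R^2s^2\int_{|\omega|\le1/s}(\omega,v)^2\,\nu(d\omega)+Ch^2(s),
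$$
where $c$ and $C$ do not depend on $R$. By (A4), we can fix $R$ so that the left-hand side is at least $(C+1)h^2(s)$ for all small $s$. Therefore, for some $s_0>0$,
\begin{equation}\tag{B.2}\label{low}
\int_{|\omega|\le1/s}(\omega,u)^2\,\nu(d\omega)\ge c\,|u|^2\frac{h^2(s)}{s^2},\qquad s\le s_0,\quad u\in\R^m.
\end{equation}

Put $g_s=-s\nabla(f*k_s)$. Since $f$ is bounded, $|g_s|\le C$. By \eqref{spec}, for every $u$,
$$
E|g_s(Z-u)|^2\le(\sup f)\int s^2|\omega|^2e^{-s^2|\omega|^2}\nu(d\omega)\le Ch^2(s).
$$
Moreover,
$$
Eg_s(Z-u)=s\nabla_u\int(f*k_s)(x-u)f(x)\,dx
=-s\int\omega\sin(\omega,u)\,e^{-s^2|\omega|^2/2}\,\nu(d\omega),
$$
which vanishes at $u=0$. The inequality $y\sin y\ge y^2-y^4/6$, together with \eqref{spec} and \eqref{low}, gives
$$
-(u,Eg_s(Z-u))\ge|u|^2\frac{h^2(s)}s\Big(c-C\frac{|u|^2}{s^2}\Big),\qquad s\le s_0.
$$
Choose $B\ge1$ so that the last factor is at least $c/2$ when $|u|\le s/B$. For $\rho\le s_0/B$, let $\varphi_\rho$ be a sufficiently small fixed multiple of $g_{B\rho}/h(\rho)$. Since $h(\rho)\le h(B\rho)\le Bh(\rho)$, both (a) and (c) hold.

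For $\rho>s_0/B$, let $\varphi_\rho(x)$ be a small fixed multiple of the vector with coordinates $\sign(x_j-\mu_j)$, where $\mu_j$ is the median of the $j$th coordinate of $Z$. Then $E\varphi_\rho(Z)=0$, and (a) holds because $h$ is bounded. By (A1), the marginal densities of $Z$ are bounded away from zero on bounded sets. Hence, for $|u|\le\rho$,
$$
-(u,E\varphi_\rho(Z-u))\ge c\min(|u|,|u|^2)\ge\frac{c|u|^2}{\max(\rho,1)}\ge c\,|u|^2\frac{h(\rho)}\rho,
$$
which is (c).\epf

\begin{center}{\Large\bf REFERENCES}\end{center}

\begin{description}
\item Berg, T., Ordentlich, O. and Shayevitz, O. (2023). Statistical inference with limited memory: a survey. arXiv:2312.15225.
\item Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. {\it Z. Wahrsch. Verw. Gebiete} {\bf 65}, 181--237.
\item Chernoff, H. and Rubin, H. (1956). The estimation of the location of a discontinuity in density. {\it Proc. Third Berkeley Symp. Math. Statist. Probab.} {\bf 1}, 19--37.
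\item Cover, T.M. (1969). Hypothesis testing with finite statistics. {\it Ann. Math. Statist.} {\bf 40}, 828--835.
\item Fabian, V. (1978). On asymptotically efficient recursive estimation. {\it Ann. Statist.} {\bf 6}, 854--866.
\item Ge, R., Kakade, S.M., Kidambi, R. and Netrapalli, P. (2019). The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares. {\it Adv. Neural Inf. Process. Syst.} {\bf 32}.
\item Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. {\it Adv. Appl. Probab.} {\bf 14}, 502--525.
\item Hellman, M.E. and Cover, T.M. (1970). Learning with finite memory. {\it Ann. Math. Statist.} {\bf 41}, 765--782.
\item Ibragimov, I.A. and Has'minskii, R.Z. (1981). {\it Statistical Estimation: Asymptotic Theory.} Springer, New York.
\item Jain, P., Nagaraj, D. and Netrapalli, P. (2019). Making the last iterate of SGD information theoretically optimal. {\it Proc. Mach. Learn. Res.} {\bf 99}, 1752--1755.
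\item Juditsky, A. and Nesterov, Yu. (2014). Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. {\it Stochastic Systems} {\bf 4}, 44--80.
\item Kersting, G. (1978). A weak convergence theorem with application to the Robbins--Monro process. {\it Ann. Probab.} {\bf 6}, 1015--1025.
\item Khas'minskii, R.Z. and Nevelson, M.B. (1972). {\it Stochastic Approximation and Recursive Estimation.} Nauka, Moscow.
\item Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. {\it Ann. Statist.} {\bf 1}, 38--53.
\item Prakasa Rao, B.L.S. (1968). Estimation of the location of the cusp of a continuous density. {\it Ann. Math. Statist.} {\bf 39}, 76--87.
\item Robbins, H. and Monro, S. (1951). A stochastic approximation method. {\it Ann. Math. Statist.} {\bf 22}, 400--407.
\item Sharia, T. (2007). Rate of convergence in recursive parameter estimation procedures. {\it Georgian Math. J.} {\bf 14}, 721--736.
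\item Sharia, T. (2008). Recursive parameter estimation: convergence. {\it Stat. Inference Stoch. Process.} {\bf 11}, 157--175.
\item Sharia, T. (2010). Recursive parameter estimation: asymptotic expansion. {\it Ann. Inst. Statist. Math.} {\bf 62}, 343--362.
\item Stone, C.J. (1975). Adaptive maximum likelihood estimators of a location parameter. {\it Ann. Statist.} {\bf 3}, 267--284.
\item Wu, Z., Wang, Z. and Deng, M. (2026). The cost of working memory in streaming mean estimation. arXiv:2610.39540.
\end{description}

\end{document}
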